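# A Randomized Shadow Simplex Method on the One-Skeleton of a Bounded Infinite Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider feasible linear programs with countably many constraints and bounded variables, whose costs and rows are summable against the bounds. Given finite truncations with known error bounds, a randomized Simplex-type algorithm almost surely follows a strictly improving path in the one-skeleton (the extreme points and edges) of the feasible region and converges to an optimal extreme point. Each iterate is computed to certified accuracy in finite time. Neither nondegeneracy nor a unique optimum is required. No deterministic method using finite information per iteration is both monotone on the one-skeleton and convergent for all such programs. For discounted non-stationary Markov decision problems with boundedly many state-action pairs per period and finitely many side constraints with a known Slater margin, the path moves through adjacent extreme points.

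## 1 Introduction

This paper develops a finitely implementable Simplex-type algorithm for a class of *countably infinite linear programs* (CILPs). Such programs model infinite-horizon planning problems, Markov decision problems and flows in infinite networks. The finite Simplex method travels along edges, never increases the cost, and ends at an optimal extreme point. All three properties are difficult to retain in infinite dimensions [1].

Our starting point is the Shadow Simplex method of Ghate, Sharma and Smith [9]. It applies to feasible CILPs with finitely supported rows, bounded variables, summable costs, and truncations whose solutions all extend to feasible solutions. With finite work per iteration, it implicitly generates extreme points whose costs converge to the optimal value. Outside dynamic programming, consecutive extreme points need not be adjacent. Their costs need not decrease, and convergence of the points themselves is established only when the optimum is unique.

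Stronger conclusions have required more structure. Simplex methods are known for unconstrained Markov decision problems [10, 14] and for classes of network flow problems [18, 21]. Ghate, Ryan and Smith [8] prove value convergence for general CILPs under nondegeneracy and a closedness condition on the bases. Smith and Ryan [22] correct and extend that work under conditions that include a uniform lower bound on positive slacks. Their iterations need not take finite time, and their solution convergence result assumes uniqueness. Tie-breaking rules force solution convergence when the finite-horizon optimal sets converge [20], or for discrete problems with a reachability property [19].

We ask how much of the behavior of the Simplex method can be recovered on the entire class of [9]. Adjacency cannot, because some feasible regions in this class have no edges (Section 2.1). The appropriate requirement is to move continuously in the *one-skeleton*, the union of all extreme points and edges. On a polytope this is the usual movement along edges.

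We answer the question as follows.

1. Under the hypotheses of the Value Convergence Theorem of [9], almost every choice of one auxiliary objective makes the *entire Simplex paths* of the truncations converge. The limit is a strictly improving path in the one-skeleton that ends at an optimal extreme point. Its expected length down to optimality gap $\epsilon$ is $O(\sqrt{\log(1/\epsilon)})$, and this order is sharp (Theorem 2.7 and Proposition 2.8).
2. Given error bounds for the truncations, a finitely implementable randomized algorithm follows this path and converges to its endpoint (Theorem 3.3). Exact extendability and finitely supported rows are not needed.
3. No deterministic method can do the same, even for extendable programs with geometrically decaying costs (Theorem 4.1). For those programs, monotonicity and convergence can each be achieved deterministically, but not together.
4. For constrained non-stationary Markov decision problems with uniformly bounded state and action sets and a known Slater margin, consecutive iterates are joined by finitely many edges (Theorem 5.1).

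On the class of [9], our only additional input is a vanishing bound on the tail of the cost series, which discounting supplies. Proposition 4.3 shows that it cannot simply be omitted. The algorithm chooses its own starting point, and it locates points of the path to certified accuracy rather than exactly.

Several ingredients come from earlier work. The pivot rule is the parametric rule of Gass and Saaty [7], also called the shadow vertex rule [3]. Random auxiliary objectives are familiar in its analysis; see, for example, [2]. The *existence* of monotone paths in the one-skeleton of a compact convex set is due to Larman and Rogers [12] in finite dimensions and to Larman [11] in Banach spaces; see also [6]. The idea of choosing a direction that avoids level segments comes from [12]. Lemma 2.5 is a continuous form of the isolation lemma [17], and mean lengths of shadow boundaries in finite dimensions were studied in [23].

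## 2 Problem Formulation, Preliminary Results and Examples

Let $X=[0,1]^\infty$, with the product topology. We study

$$(P)\qquad \min\ C(x)=\sum_{j=1}^\infty c_jx_j\quad\text{subject to}\quad \sum_{j=1}^\infty a_{ij}x_j\le b_i\ \ (i=1,2,\ldots),\quad x\in X.$$

**Assumption 2.1. Feasibility:** *Problem $(P)$ has a feasible solution.*

**Assumption 2.2. Summability:** *The cost vector $c$ and each row $(a_{ij})_{j\ge1}$ belong to $l_1$.*

The programs of [9] take this form once each variable is divided by its upper bound and each equation is written as two inequalities. Variables with bound zero are deleted.

The feasible region $F$ is compact and convex, and $C$ is continuous on $X$. We write $V$ for the optimal value and $F^*$ for the optimal face. An *edge* is a one-dimensional face. All proofs appear in Appendix A.

Fix a rational $\rho\in(0,1)$, and put

$$w_j=(1-\rho)\rho^{j-1},\qquad W=\sum_j\sqrt{w_j},\qquad \|x\|=\sum_jw_j|x_j|.$$

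Thus $\sum_jw_j=1\le W<\infty$. Both this norm and the metric $\Delta(x,y)=\|x-y\|+|C(x)-C(y)|$ induce the topology of $X$. The diameter of a non-empty compact set $S\subseteq X$ in the norm is at most

$$D(S)=\sum_jw_j\Big(\max_{x\in S}x_j-\min_{x\in S}x_j\Big).$$

Finite vectors are regarded as points of $X$ by appending zeros. Let $T_n\subseteq[0,1]^{L_n}$ be non-empty polytopes, where $L_n\uparrow\infty$. Let $V_n=\min_{T_n}C$, and let $d_n$ be the Hausdorff distance between $T_n$ and $F$ in the metric $\Delta$. We call $\{T_n\}$ an *approximating sequence* if $d_n\to0$. As in [9], $T_n$ is *extendable* if it equals the *shadow* of $F$, that is, its projection onto the first $L_n$ coordinates.

**Lemma 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that the rows are finitely supported. Let $T_n$ be defined by the first $N_n$ constraints, where $N_n\uparrow\infty$ and these constraints involve only $x_1,\ldots,x_{L_n}$. Then $d_n\to0$. If $T_n$ is extendable, then*

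$$d_n\le\rho^{L_n}+\sum_{j>L_n}|c_j|.$$

The next assumption concerns the information available to an algorithm. It is not used in the results of this section.

**Assumption 2.4. Error Bounds:** *The data are supplied in blocks. Block $n$ contains inequalities describing $T_n$, the costs $c_1,\ldots,c_{L_n}$, and a positive number $e_n\ge d_n$, where $e_n\to0$.*

By Lemma 2.3, extendability and a known vanishing bound on the cost tail suffice. Section 5 treats programs that satisfy the assumption although their rows need not be finitely supported and their truncations need not be extendable.

Let $\theta_1,\theta_2,\ldots$ be independent and uniform on $[0,1]$. Our auxiliary objective is

$$R(x)=\sum_jw_j\theta_jx_j .$$

Note that $0\le R\le1$ on $X$ and $|R(x)-R(y)|\le\|x-y\|$.

**Lemma 2.5.** *Fix a non-empty compact $K\subseteq X$ and numbers $\lambda,\eta\ge0$. Let $S$ be the set of points of $K$ at which $\lambda C+R$ is within $\eta$ of its minimum over $K$. Then $\mathbb E\,D(S)\le W\sqrt{8\eta}$. In particular, the minimizer is almost surely unique.*

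Uniqueness generally fails for some $\lambda$, since ties occur at pivots. The next lemma holds for all $\lambda$ at once and shows that ties occur only along improving edges.

**Lemma 2.6.** *Fix a non-empty compact convex $K\subseteq X$. Almost surely, for every $\lambda\ge0$, the function $C$ is one-to-one on the set of minimizers of $\lambda C+R$ over $K$.*

**Theorem 2.7. Path Convergence:** *Suppose that Assumptions 2.1 and 2.2 hold. Then (a)–(c) hold almost surely.*

*(a) For every $t\ge V$, the problem $\min\{R(x):x\in F,\ C(x)\le t\}$ has a unique solution $\gamma(t)$. The map $\gamma$ is continuous and takes values in the one-skeleton of $F$. There is $t_0\ge V$ such that $C(\gamma(t))=t$ on $[V,t_0]$ and $\gamma$ is constant on $[t_0,\infty)$. The point $x^*=\gamma(V)$ is an optimal extreme point.*

*(b) For every rational $\lambda\ge0$, the function $\lambda C+R$ has a unique minimizer $x(\lambda)$ over $F$. This is an extreme point on $\gamma$, and $x(0)=\gamma(t_0)$. Its cost is non-increasing in $\lambda$ and is at most $V+1/\lambda$ for $\lambda>0$. Hence $x(\lambda)\to x^*$ as $\lambda\to\infty$.*

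*(c) For any fixed approximating sequence, the same construction on $T_n$ gives a finite, strictly improving edge path $\gamma_n$, and*

$$\sup_{t\ge V+d_n}\|\gamma_n(t)-\gamma(t)\|\longrightarrow0 .$$

*Moreover:*

*(d) For every $\epsilon>0$, the expected length of $\gamma$ on $[V+\epsilon,\infty)$, measured in $\|\cdot\|$, is at most*

$$W\sqrt{2\ln\big(1+\|c\|_1/\epsilon\big)}.$$

The paths are traversed in the direction of decreasing $t$. The path $\gamma_n$ is the one traced by the parametric Simplex method on $T_n$ as the objective changes from $R$ to $C$. By Lemma 2.3, part (c) applies to the ordinary truncations of programs with finitely supported rows, whether or not they are extendable.

The bound in (d) does not depend on the constraints. Its dependence on $\epsilon$ is best possible.

**Proposition 2.8.** *Let $m\ge3$ be an integer and $\epsilon=4^{-m^2}$. There is a finite linear program in three variables, with $\|c\|_1=1$, for which $t_0=V+1$ almost surely and every path in the one-skeleton from cost $V+1$ to cost $V+\epsilon$ has length at least*

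$$\frac{w_2}{16\pi}\sqrt{\log_4(1/\epsilon)}.$$

### 2.1 Examples

**Discounted planning:** Consider the production planning model of [9] with capacity at least demand in every period. Its finite-horizon truncations are extendable, and its costs are bounded and discounted. Lemma 2.3 therefore gives Assumption 2.4 with $e_n$ decreasing geometrically in the horizon.

**A binary tree without edges:** Introduce a variable $x_I\in[0,1]$ for each dyadic interval $I\subseteq[0,1]$. Impose $2x_I=x_{I'}+x_{I''}$, where $I'$ and $I''$ are the halves of $I$. The quantities $|I|x_I$ form a capacitated flow on a binary tree. Truncations by depth are extendable, since each value can be copied to all its descendants.

By martingale convergence, taking averages over dyadic intervals identifies $F$ affinely with the measurable functions $f:[0,1]\to[0,1]$, modulo null sets. We now use a classical argument [15]. If $f$ is not extreme, then for some $\delta>0$ we have $\delta\le f\le1-\delta$ on a set of positive measure. Split this set into two sets $A,B$ of positive measure. Every face containing $f$ contains $f\pm\delta1_A$ and $f\pm\delta1_B$, so it has dimension at least two.

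Thus no two extreme points are adjacent. Here $\gamma$ is a continuous curve consisting entirely of extreme points.

## 3 The Randomized Shadow Simplex method

We assume exact arithmetic on the data. The following definition covers the method of [9], observed at a suitable subsequence of its stages.

**Definition 3.1.** *A* finitely implementable Simplex-type method *reads the blocks in order and issues finitely supported* reports *$q^1,q^2,\ldots\in X$, each after finite computation on finitely many blocks. There must be extreme points $x^k$ of $F$ with $\|x^k-q^k\|\le2^{-k}$.*

*The method is* monotone *if the $x^k$ can be chosen so that each is joined to the next by a continuous path in the one-skeleton along which $C$ is non-increasing. It is* convergent *if $q^k$ converges to an optimal solution.*

*A randomized method may also toss fair coins, and must have the stated properties almost surely on each instance.*

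**Algorithm 3.2. The Randomized Shadow Simplex Method**

Start with $k=n=1$.

1. Reveal enough binary digits of $\theta_1,\ldots,\theta_{L_n}$ to obtain a linear function $\tilde R$ with $|\tilde R-R|\le e_n$ on $T_n$. Digits revealed earlier are kept. Put $\tilde G=2^kC+\tilde R$.
2. Use the finite Simplex method to find a vertex $q$ minimizing $\tilde G$ over $T_n$.
3. Let $\tilde S=\{z\in T_n:\tilde G(z)\le\tilde G(q)+4\cdot2^ke_n\}$. Compute $D(\tilde S)$ by solving $2L_n$ finite linear programs.
4. If $D(\tilde S)+e_n\le2^{-k}$, report $q^k=q$ and increase $k$ by one. Otherwise increase $n$ by one. Return to step 1.

**Theorem 3.3. Monotone Convergence:** *Under Assumptions 2.1, 2.2 and 2.4, the following hold almost surely, with $x^k=x(2^k)$.*

*(a) Every report is issued after finitely many operations and coin tosses, and $\|q^k-x^k\|\le2^{-k}$.*

*(b) Consecutive distinct extreme points $x^k$ are joined by an arc of $\gamma$, along which the cost strictly decreases. We have $C(x^k)\le V+2^{-k}$, and both $x^k$ and $q^k$ converge to the optimal extreme point $x^*$.*

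*(c) For any $t>V$, the point $\gamma(t)$ can be found to any prescribed accuracy by a finite computation.*

*For all $k$ and $n$, the probability that the first $k$ reports require more than $n$ blocks is at most $13W\sqrt{8^ke_n}$.*

In particular, if $e_n$ decreases geometrically, then $O(\log(1/\epsilon)+\log(1/\delta))$ blocks suffice to reach optimality gap $\epsilon$ with probability $1-\delta$.

When the truncations are extendable, the exact representation of [9] is retained as well. Each $q^k$ is then a vertex of a shadow. Its preimage is a non-empty compact face of $F$, so $q^k$ is an exact initial segment of an extreme point of $F$, as observed in [5]. These extreme points also converge to $x^*$.

## 4 Necessity of randomization and of error bounds

Let $\mathcal E$ be the class of feasible programs with finitely supported rows, extendable truncations with $L_n=n+1$, and costs $0\le c_j\le2^{-j}$. They are presented with $e_n=\rho^{n+1}+2^{-n-1}$.

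**Theorem 4.1.** *No deterministic finitely implementable Simplex-type method is both monotone and convergent on every program in $\mathcal E$.*

The proof uses only the fact that each report depends on finitely many blocks. It therefore allows unlimited computation and any finite amount of look-ahead. An adversary waits until the method approaches an optimal vertex, and then adds a variable of very small cost that forces it to a distant vertex. This can be repeated forever.

Either property alone can be achieved without randomization.

**Proposition 4.2.** *Suppose that Assumptions 2.1, 2.2 and 2.4 hold.*

*(a) There is a deterministic monotone method with $C(x^k)\le V+2^{-k}$.*

*(b) For extendable truncations, there is a deterministic method whose reports converge to an optimal extreme point.*

Finally, neither extendability nor knowledge of the cost tail suffices by itself.

**Proposition 4.3.** *Suppose that the blocks contain the truncations of Lemma 2.3 but omit the numbers $e_n$. No method, even a randomized one, is convergent on all programs of that lemma with extendable truncations. Nor is any method convergent on all programs of that lemma with objective $C(x)=x_2$.*

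## 5 Application to constrained non-stationary Markov decision problems

Suppose that each period has at most $J$ state-action pairs and that each state has an action. Let $\beta$ be the initial distribution, $p_n$ the transition probabilities, and $\alpha\in(0,1)$ the discount factor. The state-action probabilities form the set $F_0$ of non-negative solutions of

$$\sum_ax_1(s,a)=\beta(s),\qquad \sum_ax_{n+1}(s,a)=\sum_{s',a}p_n(s\mid s',a)\,x_n(s',a).$$

We order the variables by period. The constrained problem is

$$(CMDP)\qquad\min_{x\in F_0}\ \sum_{n,s,a}\alpha^{n-1}c_n(s,a)x_n(s,a)$$

$$\text{subject to}\quad B_i(x)=\sum_{n,s,a}\alpha^{n-1}b^i_n(s,a)x_n(s,a)\le v_i,\qquad i=1,\ldots,m,$$

where $|c_n|,|b_n^i|\le1$. We assume that a *Slater margin* is known. This is a number $\zeta>0$ such that some $\bar x\in F_0$ satisfies $B_i(\bar x)\le v_i-\zeta$ for all $i$.

Lee, Epelman, Romeijn and Smith [13] characterized the extreme points of this problem. The methods of [9, 10] do not cover its side constraints.

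Put $\tau_n=\alpha^n/(1-\alpha)$. Let $T_n$ consist of the state-action probabilities $z$ of the first $n$ periods that satisfy $B_i(z)\le v_i+\tau_n$ for all $i$.

**Theorem 5.1.** *Under the conditions above, $(CMDP)$ satisfies Assumptions 2.1, 2.2 and 2.4 with*

$$e_n=\rho^n+\tau_n+\frac{2\tau_n}{\zeta}\Big(1+\frac2{1-\alpha}\Big).$$

*If $\rho^J>\alpha$, then almost surely the arc of $\gamma$ from $x(0)$ to each iterate $x^k$ consists of finitely many edges of $F$.*

The algorithm therefore implicitly follows a true Simplex path. This is a sequence of adjacent extreme points with strictly decreasing costs that reaches, or converges to, an optimal extreme point. States of probability zero and multiple optima are allowed.

## 6 Conclusions

For bounded CILPs with summable data, one random auxiliary objective turns value convergence of finite approximations into convergence of their Simplex paths. Given error bounds, the limiting path can be followed with finite work per iteration, and the iterates converge to an optimal extreme point. In this information model, randomization is necessary for combining monotone movement in the one-skeleton with solution convergence. We have bounded the length of the path and the amount of data read, but not the number of pivots in the finite subproblems.

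## A Proofs of Technical Results

We use three standard results.

- **Lagrange multipliers [16].** Suppose that a convex program over a convex set has finite value, and that its finitely many inequality constraints hold strictly at some point of the set. Then there are non-negative multipliers for which the infimum of the Lagrangian over the set equals the optimal value. Every optimal solution minimizes this Lagrangian and satisfies complementary slackness.
- **Choquet's lemma [4].** If $x$ is an extreme point of a compact convex $K\subseteq X$, the sets $K\cap\{h<b\}$ containing $x$ form a neighborhood base at $x$ in $K$. Here $h$ ranges over the continuous, that is, finitely supported, linear functions on $\mathbb R^\infty$.
- **Tarski's theorem [24].** First-order statements about finitely many real polynomial inequalities can be decided by finitely many arithmetic operations and comparisons on their coefficients.

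### A.1 Proof of Lemma 2.3

The first $L_n$ coordinates of any $x\in F$ form a point of $T_n$ at $\Delta$-distance at most $\rho^{L_n}+\sum_{j>L_n}|c_j|$ from $x$. If $T_n$ is extendable, all its points arise in this way.

In general, every limit point of a sequence $z^n\in T_n$ satisfies every constraint and so belongs to $F$. Since $X$ is compact, the largest distance from a point of $T_n$ to $F$ tends to zero. □

### A.2 Proof of Lemma 2.5

Fix $j$ and all $\theta_i$ with $i\ne j$. For real $\sigma$, let $f(\sigma)$ be the minimum of $\lambda C+R$ over $K$ when $\theta_j=\sigma$. Fix $h>0$ and put $g(\sigma)=f(\sigma)-f(\sigma-h)$, so that $0\le g\le hw_j$.

If $x\in S$ when $\theta_j=\sigma$, then $f(\sigma\pm h)\le f(\sigma)+\eta\pm hw_jx_j$. Hence

$$g(\sigma+h)-\eta\le hw_jx_j\le g(\sigma)+\eta .$$

Furthermore,

$$\int_0^1\big(g(\sigma)-g(\sigma+h)\big)\,d\sigma=\int_0^hg-\int_1^{1+h}g\le h^2w_j .$$

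The $j$th term of $D(S)$ therefore has expectation at most $hw_j+2\eta/h$. The infimum over $h$ is $\sqrt{8\eta w_j}$. Summing over $j$ proves the bound, and $\eta=0$ gives uniqueness. □

### A.3 Proof of Lemma 2.6

Fix $j$, rationals $a<b$ and a positive integer $p$. Let $E$ be the set of $\theta$ for which some $\lambda\in[0,p]$ has minimizers $x,y$ with

$$C(x)=C(y),\qquad x_j=a,\qquad y_j=b.$$

Compactness shows that $E$ is closed. Since sets of minimizers are convex, every exceptional $\theta$ belongs to one of these countably many sets. By Fubini's theorem, it suffices to show that each section of $E$ in the coordinate $\sigma=\theta_j$ is null.

For each $\sigma$ in such a section, choose a witness $\lambda$ and let $t$ be the common cost of its two minimizers. Consider two triples $(\sigma,\lambda,t)$ and $(\sigma',\lambda',t')$, with witnessing minimizers $u$ and $u'$ respectively. Adding their optimality inequalities gives

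$$(\lambda'-\lambda)(t-t')\ge w_j(\sigma-\sigma')(u_j-u'_j).$$

We can choose $u,u'$ so that $u_j-u'_j$ is either $b-a$ or $a-b$. Put $s=\lambda-t$ and $s'=\lambda'-t'$, which is Minty's parametrization of a monotone relation. Then

$$(s'-s)^2\ge4(\lambda'-\lambda)(t-t')\ge4w_j(b-a)|\sigma-\sigma'|.$$

All values of $s$ lie in a fixed bounded interval. Dividing it into $N$ equal parts covers the section by $N$ sets of diameter $O(N^{-2})$. Letting $N\to\infty$ shows that the section is null. □

### A.4 Proof of Theorem 2.7

Let $M(\lambda)$ be the face of $F$ on which $\lambda C+R$ is minimized. By Lemmas 2.5 and 2.6, almost surely:

1. $C$ is one-to-one on $M(\lambda)$ for every $\lambda\ge0$;
2. $M(\lambda)$ is a singleton $\{x(\lambda)\}$ for every rational $\lambda\ge0$;
3. $R$ has a unique minimizer over $F^*$.

By property 1, each $M(\lambda)$ is an extreme point or an edge.

**Part (a).** Put $t_0=C(x(0))$. For $t\ge t_0$, the unique solution is $x(0)$. For $t=V$, property 3 gives a unique solution, which is extreme in $F^*$ and hence in $F$.

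Let $V<t<t_0$. There is a multiplier $\lambda\ge0$ such that every solution $x$ lies in $M(\lambda)$ and satisfies $\lambda(C(x)-t)=0$. Since $C(x(0))>t$, we have $\lambda>0$. All solutions thus have cost $t$. Property 1 gives uniqueness and membership in the one-skeleton.

The function $t\mapsto R(\gamma(t))$ is convex and non-increasing on $[V,\infty)$, and hence upper semicontinuous. If $t_i\to t$, every limit point $y$ of $\gamma(t_i)$ therefore satisfies $C(y)\le t$ and $R(y)\le R(\gamma(t))$. So $y=\gamma(t)$, and $\gamma$ is continuous.

**Part (b).** Any $x\in M(\lambda)$ minimizes $R$ among feasible points of cost at most $C(x)$. Thus $x=\gamma(C(x))$. Adding optimality inequalities shows that

$$C(x)\ge C(x')\quad\text{if }x\in M(\lambda),\ x'\in M(\lambda'),\ \lambda<\lambda'.\tag{1}$$

Finally, $\lambda C(x(\lambda))+R(x(\lambda))\le\lambda V+R(x^*)$ gives $C(x(\lambda))\le V+1/\lambda$. Continuity of $\gamma$ gives $x(\lambda)\to x^*$.

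**Part (c).** Almost surely, (a) and (b) hold on every $T_n$ as well. Up to its constant part, $\gamma_n$ is a one-to-one path between vertices in the graph of a polytope. It is therefore a finite edge path. It is defined for $t\ge V+d_n$, because $V_n\le V+d_n$.

All the paths are constant for $t\ge\|c\|_1$. It thus suffices to show that $\gamma_n(t_n)\to\gamma(t)$ whenever $t_n\ge V+d_n$ and $t_n\to t$ along a subsequence. A point of $T_n$ within $\Delta$-distance $d_n$ of $\gamma(t_n-d_n)$ has cost at most $t_n$. Hence

$$R(\gamma_n(t_n))\le R(\gamma(t_n-d_n))+d_n\longrightarrow R(\gamma(t)).$$

Every limit point of $\gamma_n(t_n)$ lies in $F$ and has cost at most $t$. By uniqueness, it equals $\gamma(t)$.

**Part (d).** We may assume $c\ne0$. Put $\kappa=1/\|c\|_1$ and take a rational $\Lambda\ge1/\epsilon$. By (b), it suffices to bound the length of the arc from $x(0)$ to $x(\Lambda)$. By the proof of (a) and by (1), this arc is $\bigcup_{0\le\lambda\le\Lambda}M(\lambda)$.

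Let $\lambda_i=i\Lambda/2^p$ for $0\le i\le2^p$, and put

$$\ell_p=\sum_i\|x(\lambda_{i+1})-x(\lambda_i)\|.$$

We claim that $\ell_p$ increases to the length of the arc. By compactness and (1), the endpoints of $M(\lambda)$ for $0<\lambda<\Lambda$ are the one-sided limits of $x(\cdot)$ at $\lambda$. The closure of the set of all points $x(\lambda_i)$ therefore omits only relative interiors of edges. An inscribed polygon is not shortened by inserting the endpoints of an edge and then deleting its vertices inside that edge. This proves the claim.

Fix $j$ and the coordinates $\theta_i$, $i\neq j$. For $(\lambda,\sigma)\in\mathbb R^2$, let $f(\lambda,\sigma)$ be the minimum of $\lambda C+R$ over $F$ when $\theta_j=\sigma$. This function is concave and Lipschitz. Wherever the minimizer $x$ is unique, $f$ is differentiable with gradient $(C(x),w_jx_j)$. For almost every choice of the fixed coordinates, this holds at all the points $(\lambda_i,\sigma)$ for almost every $\sigma\in[0,1]$.

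Let $g$ be the convolution of $f$ with a smooth probability density supported in the disk of radius $\delta$ about the origin. Then $g$ is smooth and concave, and $0\le g_\sigma\le w_j$. As $\delta\to0$, we have $g\to f$ uniformly. By concavity, $\nabla g\to\nabla f$ boundedly at every point where $f$ is differentiable.

Concavity also gives $g_{\lambda\sigma}^2\le g_{\lambda\lambda}g_{\sigma\sigma}$. With integrals over $[0,\Lambda]\times[0,1]$, the Cauchy–Schwarz inequality yields

$$\int_0^1\sum_i|g_\sigma(\lambda_{i+1},\sigma)-g_\sigma(\lambda_i,\sigma)|\,d\sigma\le\iint|g_{\lambda\sigma}|\le\left(\iint(\kappa+\lambda)|g_{\lambda\lambda}|\right)^{1/2}\left(\iint\frac{|g_{\sigma\sigma}|}{\kappa+\lambda}\right)^{1/2}.$$

The last integral is at most $w_j\ln(1+\Lambda/\kappa)$. Integration by parts gives

$$\iint(\kappa+\lambda)|g_{\lambda\lambda}|=\int_0^1\big[g-(\kappa+\lambda)g_\lambda\big]_{\lambda=0}^{\Lambda}\,d\sigma\ \longrightarrow\ \int_0^1\big[R(x(\lambda))-\kappa C(x(\lambda))\big]_{\lambda=0}^{\Lambda}\,d\sigma\le2 .$$

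Letting $\delta\to0$, we obtain

$$\mathbb E\sum_iw_j|x_j(\lambda_{i+1})-x_j(\lambda_i)|\le\sqrt{2w_j\ln(1+\Lambda\|c\|_1)}.$$

Sum over $j$, let $p\to\infty$ by monotone convergence, and let $\Lambda\downarrow1/\epsilon$. □

### A.5 Proof of Proposition 2.8

Put $\delta=1/(4m^2)$ and $\nu_i=(\cos(\pi i/m),\sin(\pi i/m))$, with $i$ taken modulo $2m$. Define $a_i$ on $[0,1]$ by linear interpolation of

$$a_i(4^{-k})=1-\delta\big(k+(-1)^{i+k}/4\big),\qquad k=0,\ldots,m^2,$$

continuing the last piece to $0$. The successive drops are $\delta/2$ or $3\delta/2$, while the successive intervals shrink by a factor of four. Thus $a_i$ is increasing and concave, and $1/2\le a_i\le1.01$. The set

$$\{(y,t)\in\mathbb R^2\times[0,1]:\nu_i\cdot y\le a_i(t)\text{ for all }i\}$$

is a polytope on which $y\in[-2,2]^2$.

Use the variables $x_1=(y_1+2)/4$, $x_2=(y_2+2)/4$ and $x_3=1-t$, with cost $-x_3$. The optimality gap is then $t$. The horizontal sections grow with $t$, so $x(0)$ has $t=1$ whenever $\theta_3>0$.

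For $t\ge\epsilon$ we have $|a_i-a_{i+1}|\le\delta/2$. Hence $a_{i\pm1}/a_i\ge1-\delta>\cos(\pi/m)$, and each such section has all $2m$ sides. Strictly between two consecutive levels $4^{-k}$, the one-skeleton therefore consists of $2m$ disjoint segments, traced by the corners of the sections. A path crossing this layer traverses one of them.

Along that segment, $(\nu_{i+1}-\nu_i)\cdot y=a_{i+1}-a_i$ changes by $\delta$. Since $|\nu_{i+1}-\nu_i|\le\pi/m$, the point $y$ moves a Euclidean distance of at least $\delta m/\pi$. The $m^2$ layers contribute at least $m/(4\pi)$. In the norm $\|\cdot\|$ on $x$, this gives length at least $w_2m/(16\pi)$. □

### A.6 Proof of Theorem 3.3

Fix $k,n$, and write $\lambda=2^k$ and $G=\lambda C+R$. Then $|G(x)-G(y)|\le\lambda\Delta(x,y)$. Choose $z\in T_n$ with $\Delta(z,x^k)\le e_n$. We have

$$G(z)\le\min_FG+\lambda e_n\le\min_{T_n}G+2\lambda e_n .$$

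Since $|\tilde G-G|\le e_n$, it follows that $z\in\tilde S$. Thus $\|q-x^k\|\le D(\tilde S)+e_n$, and every report has the claimed accuracy.

Let $S_{k,n}$ be the set of points of $T_n$ at which $G$ is within $6\lambda e_n$ of its minimum over $T_n$. It contains $\tilde S$ and depends only on $\theta$. A failed test at $(k,n)$ implies $D(S_{k,n})+e_n>2^{-k}$. If $e_n\le1$, Lemma 2.5 and Markov's inequality bound the probability of this event by

$$2^k\Big(W\sqrt{48\cdot2^ke_n}+e_n\Big)\le8W\sqrt{8^ke_n}.$$

Block $n+1$ is read before report $k$ only if the test fails at $(k',n)$ for some $k'\le k$. Summing over $k'$ gives the bound $13W\sqrt{8^ke_n}$, which is trivial if $e_n>1$. The bound tends to zero with $n$, so almost surely every report is issued. This proves (a). Part (b) now follows from Theorem 2.7.

For (c), consider the $n$ with $V_n\le t-e_n$. These include all large $n$. With $\tilde R$ as in step 1, compute

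$$r_n=\min\{\tilde R(z):z\in T_n,\ C(z)\le t-e_n\},$$

$$S_n=\{z\in T_n:C(z)\le t+e_n,\ \tilde R(z)\le r_n+4e_n\}.$$

Approximating a minimizer by a point of $F$ gives $R(\gamma(t))\le r_n+2e_n$. Hence $S_n$ contains a point within $e_n$ of $\gamma(t)$. Every point of $S_n$ is therefore within the computable distance $D(S_n)+e_n$ of $\gamma(t)$.

By Theorem 2.7(c), $r_n\to R(\gamma(t))$. All limit points of the sets $S_n$ thus equal $\gamma(t)$, and $D(S_n)\to0$. □

### A.7 Proof of Theorem 4.1

Suppose that such a method exists. In all our instances, $y=(x_1,x_2)$ ranges over the unit square and has zero cost. Every other variable is restricted, by finitely many inequalities, to a non-empty subinterval of $[0,1]$ that depends only on $y$. The truncations are therefore extendable.

A variable is *idle* if it is fixed at zero and has zero cost. An instance is *finite* if all but finitely many variables are idle. Its feasible region is then a polytope. A monotone path between vertices in the one-skeleton of a polytope yields a walk in its graph with non-increasing costs: list the vertices in the order visited.

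Write $\hat y=(y,0,0,\ldots)$. A finite instance *represents* a polygon $Q$ if its feasible points of cost zero are exactly the points $\hat y$ with $y\in Q$. On such an instance, the reports converge to an optimal point and approach the finite set of vertices. Their limit is thus $\hat v$ for a vertex $v$ of $Q$, which we call the *destination*.

**Lemma A.1.** *Let a finite instance represent $Q$ and have destination $v$. Let $g$ be affine with $g(v)>0$. Suppose that on each side of $Q$ at $v$, either $g$ strictly increases away from $v$, or $g$ has a zero in the relative interior of the side. Suppose that the set $Z$ of these zeros is non-empty.*

*Then some finite instance represents $Q'=Q\cap\{g\le0\}$ and has its destination in $Z$. It is obtained by changing one idle variable, whose index can be arbitrarily large.*

*Proof.* Scale $g$ so that $g<1/2$ on the unit square. Choose an affine function $U$ from the square into $[1/2,1]$ whose unique minimizer over $Q$ is $v$. If $P$ is the present feasible polytope, put

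$$P'=\{(x,s):x\in P,\ \max(0,g(y))\le s\le U(y)\}.$$

Choose $\delta>0$ such that every vertex $(x,s)$ of $P'$ with $\|x-\hat v\|<\delta$ has $x=\hat v$. Run the method until a report satisfies $\|q^k-\hat v\|+2^{-k}<\delta$.

Let $s$ replace an idle variable $x_j$ beyond all the blocks read so far. Give it a cost $\mu\in(0,2^{-j}]$ smaller than every positive value of the old cost at a vertex of $P'$. The new instance represents $Q'$. Its first $k$ reports are unchanged, so its extreme point $x^k$ lies over $\hat v$.

We claim that *every non-increasing walk from a vertex over $\hat v$ to a vertex of cost zero visits $\hat z$ for some $z\in Z$.* All vertices of the walk have cost at most $\mu$, so their old cost is zero. The walk therefore stays in the face

$$\{(y,s):y\in Q,\ \max(0,g(y))\le s\le U(y)\},$$

where the cost is $\mu s$. This face has two vertices over $v$, each with three neighbors.

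From the upper vertex $(v,U(v))$, the only non-increasing move is to the lower vertex $(v,g(v))$. From the lower vertex, the vertical edge increases $s$. Each of the other two edges lies over a side of $Q$, and either increases $s$ or ends at $(z,0)$ with $z\in Z$. This proves the claim.

Let $v'$ be the new destination, and suppose that $v'\notin Z$. The set $\operatorname{conv}Z$ is a vertex or a side of $Q'$, with vertex set $Z$. Hence there is an affine function $H$ from the unit square into $[0,1]$ with $H(z)<H(v')$ for all $z\in Z$.

Choose $k'>k$ so that $\|q^{k'}-\hat v'\|+2^{-k'}$ is smaller than the distance from $\hat v'$ to any other vertex of $P'$. Form a third instance by replacing an idle variable, beyond all the blocks read before this report, with $s'=H(y)$. Its feasible polytope is affinely isomorphic to $P'$. Give $s'$ a positive cost $\mu'$ so small that the instance lies in $\mathcal E$ and all strict cost inequalities between vertices of $P'$ persist.

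On the third instance, the first $k'$ reports are unchanged. Monotonicity therefore gives a non-increasing walk from a vertex over $\hat v$ to the vertex over $\hat v'$. By the choice of $\mu'$, its projection is a non-increasing walk in $P'$, so it visits some $\hat z$ with $z\in Z$. The cost there is $\mu'H(z)$, which is less than the final cost $\mu'H(v')$. This is a contradiction. □

Start with the instance in which all $x_j$, $j\ge3$, are idle. It represents the unit square. Choose affine coordinates $(\xi,h)$ in the plane so that its destination is the origin and the square is

$$|\xi|\le h\le30-|\xi| .$$

Put $r_i=1+2^{-i}$ and $a_i=(3/4)^i$. At the start of round $i=0,1,\ldots$, we maintain the following invariant. In the strip $|\xi|\le r_i$, the represented polygon is

$$A_i(\xi)+a_i|\xi|\le h\le30-|\xi|$$

for an affine function $A_i$, and the destination is its lower vertex at $\xi=0$. Write $A=A_i$, $a=a_i$ and $r=r_{i+1}$. The round consists of two cuts.

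*First cut.* Apply Lemma A.1 with $g=A(\xi)+ar-h$. Its zeros on the two sides at the destination are at $\xi=\pm r$. They lie in the relative interiors of these sides because $r<r_i$. The new destination therefore has $|\xi|=r>1$. By reflection, we may suppose that it has $\xi=-r$.

*Second cut.* Apply Lemma A.1 with $g=A(\xi)+ar-\tfrac32a\xi-h$, which is positive at the destination. On the left side at the destination, $h=A(\xi)-a\xi$. There $g=ar-a\xi/2$, which strictly increases away from the destination. The right side is $h=A(\xi)+ar$ with $|\xi|\le r$, and there $g=-\tfrac32a\xi$. The new destination is thus at $\xi=0$.

For $|\xi|\le r$, the lower boundary is now

$$\big(A(\xi)+ar-\tfrac34a\xi\big)+\tfrac34a|\xi| .$$

It has risen by at most $5a$. Since $5\sum_ia_i=20$, the lower boundary in the strip never exceeds $22$, whereas the upper boundary is at least $28$. The invariant is restored.

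We obtain finite instances $I_1,I_2,\ldots$ whose destinations $v_m$ alternate between $\xi=0$ and $|\xi|>1$. Before changing $I_m$, choose $k_m>k_{m-1}$ such that its $k_m$th report is within $1/m$ of $\hat v_m$. Make all later changes beyond the blocks read before that report.

The instance containing all the changes belongs to $\mathcal E$. For every $m$, its $k_m$th report is that of $I_m$. Its reports therefore do not converge, a contradiction. □

### A.8 Proof of Proposition 4.2

**Part (a).** We construct $\theta$ with properties 1 and 2 of Section A.4. The $\theta$ violating these properties form a union of sets $E_1,E_2,\ldots$, each of one of two forms, where $j,p$ are positive integers:

- for some $\lambda\in[0,p]$, there are $x,y\in M(\lambda)$ with $y_j-x_j\ge1/p$ and $C(x)=C(y)$;
- for a specified rational $\lambda\ge0$, there are $x,y\in M(\lambda)$ with $y_j-x_j\ge1/p$.

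Each such set $E$ is closed and null. Define $E^n$ in the same way, but require only that $x,y\in T_n$ be within $2(\lambda+1)e_n$ of optimal for $\lambda C+R$ on $T_n$. Also relax the conditions on the $j$th coordinate and on the cost by $2e_n/w_j$ and $2e_n$, respectively. Then $E\subseteq E^n$. By compactness, a closed set disjoint from $E$ is disjoint from $E^n$ for all large $n$.

A *box* is a product of closed dyadic intervals of positive length, all but finitely many equal to $[0,1]$. Since $E$ is closed and null, every box contains arbitrarily small boxes disjoint from $E$. By Tarski's theorem, we can decide whether a box is disjoint from $E^n$.

Searching over boxes and $n$ therefore produces nested boxes, the $i$th of which misses $E_i$ and has diameter at most $2^{-i}$. Their common point $\theta$ has properties 1 and 2 and can be computed to any accuracy.

Run Algorithm 3.2 with this $\theta$. Since $M(2^k)$ is a singleton, compactness gives $D(S_{k,n})\to0$ as $n\to\infty$, so every report is issued. The proof of Theorem 2.7(a) and (b) gives the cost bound and the path on $(V,\infty)$ without using property 3. If some $x^k$ has cost $V$, every minimizer of $R$ over $F^*$ lies in $M(2^k)$, so property 3 holds too. In either case, consecutive iterates are joined by arcs of $\gamma$.

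**Part (b).** Let $O_n$ be the set of $x\in X$ such that, for every $m\le n$, the vector $(x_1,\ldots,x_{L_m})$ is within norm distance $e_m$ of a point $z\in T_m$ with $C(z)\le V_m+2e_m$. Each $O_n$ is the product of a known polytope and a cube. These compact sets decrease to $F^*$.

Enumerate the triples $(h,a,b)$, where $h$ is a finitely supported rational linear function and $a<b$ are rational. Given a compact convex set $O$, define a chain starting from $(h_0,a_0,b_0)=(0,0,1)$. Its $i$th member is the first triple such that

- $O$ meets $\{h\le a\}$;
- $O\cap\{h\le b\}$ has diameter less than $2^{-i}$;
- $O\cap\{h\le b\}\subseteq\{h_{i-1}<b_{i-1}\}$.

For $O=F^*$, the chain is infinite. Indeed, an extreme point of $F^*$ minimizing $h_{i-1}$ lies in $\{h_{i-1}<b_{i-1}\}$, and Choquet's lemma with a rational approximation supplies the next triple. The nested sets $F^*\cap\{h_i\le b_i\}$ shrink to a point $x^\circ$. Its complement in $F^*$ is an increasing union of convex sets. Hence $x^\circ$ is extreme in $F^*$, and so in $F$.

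At stage $n$, compute the chain for $O_n$, using only the first $n$ triples. Stop at depth $n$ or when no triple qualifies. Choose a finitely supported $y^n\in O_n\cap\{h\le b\}$ for the last triple obtained.

By compactness, each fixed condition above eventually has the same truth value for $O_n$ as for $F^*$. By induction, each initial part of the chain eventually agrees with that for $F^*$. For fixed $i$ and large $n$, both $y^n$ and $x^\circ$ then lie in $O_n\cap\{h_i\le b_i\}$. Thus $y^n\to x^\circ$.

The distance from $x^\circ$ to the vertex set of $T_n$ tends to zero (compare [5]). To see this, use Choquet's lemma to choose a set $F\cap\{h<b\}$ of small diameter containing $x^\circ$. For large $n$, a vertex minimizing $h$ over the shadow $T_n$ is the projection of a point of this set.

Consequently, vertices of $T_n$ nearest to $y^n$ converge to $x^\circ$. Each is within $\rho^{L_n}$ of an extreme point of $F$. As the $k$th report, issue such a vertex from a stage $n\ge k$ with $\rho^{L_n}\le2^{-k}$. □

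### A.9 Proof of Proposition 4.3

For each class we construct instances $I_m$ whose optimal solutions have $x_1=1$ for odd $m$ and $x_1=0$ for even $m$. Each differs from its predecessor by one change that can be placed arbitrarily late.

For the first class, impose $x_{j+1}=x_j$ for all $j$. Obtain $I_m$ by inserting one more non-zero cost, so that the costs sum to $(-1/2)^m$. The limiting cost vector is in $l_1$.

For the second class, begin with all rows equal to $0\le0$. Obtain $I_m$ by inserting

$$x_2\ge1-2^{-m}+2^{-m-1}\phi_m(x_1),$$

where $\phi_m(x_1)=1-x_1$ for odd $m$ and $\phi_m(x_1)=x_1$ for even $m$. This row implies the earlier ones. The limiting instance is feasible with $x_2=1$.

Suppose that a method converges almost surely on every instance of the class. Given $I_m$, we can choose $k_m>k_{m-1}$ and $n_m$ so that, with probability at least $1-2^{-m}$, report $k_m$ uses at most $n_m$ blocks and has first coordinate within $1/3$ of its optimal value. Place all later changes beyond block $n_m$.

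On the limiting instance, the Borel–Cantelli lemma shows that almost surely all but finitely many of these events occur. The reports then diverge, a contradiction. □

### A.10 Proof of Theorem 5.1

Assumptions 2.1 and 2.2 are immediate. On $F_0$, the variables of each period sum to one. Periods after $n$ therefore contribute at most $\tau_n$ in absolute value to $C$ and to each $B_i$. The truncation of any $x\in F$ lies in $T_n$, within $\Delta$-distance $\rho^n+\tau_n$ of $x$.

Conversely, extend $z\in T_n$ by any policy to $y\in F_0$. Then $\Delta(y,z)\le\rho^n+\tau_n$ and $B_i(y)\le v_i+2\tau_n$. With $\nu=2\tau_n/(2\tau_n+\zeta)$, the point $(1-\nu)y+\nu\bar x$ lies in $F$. Its $\Delta$-distance from $y$ is at most $\nu(1+2/(1-\alpha))$. This proves the error bound.

Fix a positive integer $\Lambda$. For each $\lambda\in[0,\Lambda]$, there are multipliers $\mu_i\ge0$ such that every point of $M(\lambda)$ minimizes $R+\lambda C+\sum_i\mu_iB_i$ over $F_0$. Evaluating the Lagrangian at $\bar x$ gives

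$$\sum_i\mu_i\le\frac1\zeta\Big(1+\frac{2\Lambda}{1-\alpha}\Big).$$

Let $g$ be the coefficient vector of this objective, and let $r=(w_j\theta_j)$. There is an integer $K$, independent of $\theta$ and of $\lambda\in[0,\Lambda]$, such that $|g_n(s,a)-r_n(s,a)|\le K\alpha^{n-1}$.

Let $Q^g_n(s,a)$ be the least expected total $g$-cost from period $n$ onward when action $a$ is taken in state $s$. Put $U_n^g(s)=\min_aQ_n^g(s,a)$. Comparing the costs of each policy gives

$$|Q_n^g-Q_n^r|\le K\tau_{n-1}.\tag{2}$$

Since $g\in l_1$, we have $U_n^g\to0$ uniformly. Bellman's equations and the flow equations then telescope to give, for $x\in F_0$,

$$\sum_{n,s,a}g_n(s,a)x_n(s,a)=\sum_s\beta(s)U_1^g(s)+\sum_{n,s,a}x_n(s,a)\big(Q^g_n(s,a)-U^g_n(s)\big).$$

A policy using minimizing actions makes the last sum zero. Thus every minimizer over $F_0$ vanishes on all actions with $Q_n^g(s,a)>U_n^g(s)$.

Consider distinct actions $a,a'$ at a state $s$ in period $n$, and let $j\le nJ$ be the index of $(n,s,a)$. The difference $Q^r_n(s,a)-Q^r_n(s,a')$ equals $w_j\theta_j$ plus a quantity independent of $\theta_j$. The probability that some such difference in period $n$ has absolute value at most $2K\tau_{n-1}$ is therefore at most

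$$\frac{4J^2K\tau_{n-1}}{w_{nJ}}=O\big((\alpha/\rho^J)^n\big).$$

By the Borel–Cantelli lemma, almost surely there is $N\ge1$ such that this happens in no period $n>N$. For these periods, let $\pi_n(s)$ be the action minimizing $Q_n^r(s,\cdot)$. By (2), it is also the unique minimizer of $Q_n^g(s,\cdot)$ for every $g$ above. Hence all $M(\lambda)$ with $\lambda\le\Lambda$ lie in the face

$$\Phi=\{x\in F:x_n(s,a)=0\text{ for }n>N,\ a\ne\pi_n(s)\}.$$

Under the policy $\pi$, the later variables are linear functions of those in the first $N$ periods. Thus $\Phi$ is an affine copy of the $N$-period polytope, cut by $m$ linear inequalities, and is itself a polytope.

The arc from $x(0)$ to $x(\Lambda)$ is a one-to-one path between vertices in the graph of $\Phi$. It consists of finitely many edges of $\Phi$, and these are edges of $F$. Almost surely this holds for all positive integers $\Lambda$, which completes the proof. □
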